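# Matroid partitioning at a cost linear in the number of parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a matroid with $m$ elements and rank $r$ be given by an independence oracle. We give a Las Vegas algorithm that finds $k$ disjoint independent sets of maximum total size $p$ with $\tilde O(m+p^{3/2}/\sqrt k)$ expected queries. This is at most $\tilde O(m+kr^{3/2})$; the previous bound was $\tilde O(m+\min\{p^{3/2},pr\})$. The weighted problem has the same bound, and covering and packing take $\tilde O(m\sqrt r)$ expected queries. On graphs the algorithm solves the $k$-forest problem in $\tilde O(m+kn^{3/2})$ expected time. Apart from logarithmic factors this improves the bounds of Gabow and Westermann, although recent flow-based algorithms, which are specific to graphs, are faster.

## 1. Introduction.

The $k$-fold sum $N^k$ of a matroid $N$ has as its independent sets the unions of $k$ independent sets of $N$. Finding a base of $N^k$, together with its partition, is the computation behind the covering and packing theorems for matroids [E]. For the graphic matroid it is the *$k$-forest problem*. On a graph with $n$ vertices and $m$ edges, Gabow and Westermann [GW] solve it in time $\tilde O(m+k^{3/2}n'\sqrt m)$, and also in time $\tilde O(m+k(n')^2)$. Here $n'=\min\{n,2m/k\}$, and $\tilde O$ hides powers of $\log m$.

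This paper proves one bound that strengthens both of these and holds for every matroid. Let $N$ have $m$ elements and rank $r$, and let $p\le\min\{m,kr\}$ be the rank of $N^k$.

**Main Theorem.** *For any matroid $N$ and any $k$, a Las Vegas algorithm finds a partitioned base of $N^k$ with $\tilde O(m+p^{3/2}/\sqrt k)$ expected independence queries. For a graphic matroid the same expression bounds the expected time.*

Table I lists the results, omitting logarithmic factors.

| Problem | Previous bounds | New bound (expected) |
|---|---|---|
| base of $N^k$, queries | $m+p^{3/2}$ and $m+pr$ [Q] | $m+p^{3/2}/\sqrt k$ |
| covering and packing, queries | $m^{3/2}$ and $mr$ [Q] | $m\sqrt r$ |
| $k$-forest by augmenting paths, time | $m+k^{3/2}n'\sqrt m$ and $m+k(n')^2$ [GW]; $m+(kn)^{3/2}$ [BMNT, Q] | $m+k(n')^{3/2}$ |

*Table I. The first and last new bounds also hold with weights.*

For general matroids, Edmonds' algorithm has been accelerated in [C, GW, BMNT, T, Q]. The best published bounds we know for $k$-fold sums are the two of Quanrud [Q]. We gain a factor $\sqrt k$ on the superlinear term of the first, and at least $\sqrt r$ on that of the second.

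For graphs there is another route, through minimum cost flow. It gives time $m^{1+o(1)}$, first for fixed $k$ [AK] and recently for all $k$ [FSWZ]; see also [GHJ+], and the near-linear flow algorithm announced in [F]. We do not improve those bounds. Our advance over the state of the art is for arbitrary matroids, to which those reductions do not apply.

The method is as follows. Shortest-path algorithms arrange the elements in levels, and lifting a unit of rank by one level costs about $k$ tests. We use levels that are about $k$ times finer and attach just one of the $k$ sets to each level. With a fixed cyclic assignment this resembles the cyclic scanning of Roskind and Tarjan [RT]. We redraw half of the assignment at random after every $f$ augmentations, while keeping the heights already reached. As a result, an element can descend $s$ levels through only an $\tilde O(f/s)$ fraction of the sets. The difficulty is that the levels depend on the random choices. We overcome it by showing that an augmenting path carries only $O(\log m)$ bits downward across any level.

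Several ingredients come from elsewhere. Labels on matroid elements are used in [FM, Q]. Treating wide connections as short, with a threshold tied to the remaining deficit, is the idea of Goldberg and Rao [GR]. Harmonic sums over arc lengths play a related role in [BPW, BBST]. Bounding dependence on a sample by counting short transcripts is a technique of adaptive data analysis [DFH+].

Section 2 defines the augmenting paths and Section 3 bounds the deficit they leave. Section 4 gives the partitioning algorithms, and Section 5 treats covering and packing. We close this section with notation and known facts.

The ground set is $S$. Rank and span in $N$ are $\rho$ and $sp$. A *flat* is a set equal to its span. We delete all loops at the outset. The current solution is a disjoint union $I=I_1\cup\dots\cup I_k$ of independent sets. Elements of $S-I$ are *free*, and $\Delta=p-|I|$ is the *deficit*. The rank of a set $T$ in $N^k$ is $\min_{Y\subseteq T}(|T-Y|+k\rho(Y))$ [S, Chapter 42]. Hence any set $Y$ containing all free elements satisfies

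$$\Delta\le\sum_{i=1}^k\big(\rho(Y)-|I_i\cap Y|\big).\tag{1}$$

If $J$ is independent and $e\in sp(J)$, the *support* of $e$ in $J$ is the minimal subset of $J$ that spans $e$. A *keyed set* is an independent set whose members have integer keys. An *operation* on it is an insertion, a deletion, a change of key, or a call $low(e,J)$. This call answers "independent" if $e\notin sp(J)$. Otherwise it returns the element of smallest key in the support of $e$, breaking ties by a fixed order on $S$.

An operation takes $O(\log m)$ independence queries: sort $J$ by decreasing key and binary search for the shortest prefix spanning $e$. In a graphic matroid it takes $O(\log m)$ amortized time with dynamic trees [ST]. We use the following property of $low$.

*Locality.* Let $J=J'\cup J''$, with every key in $J''$ smaller than every key in $J'$, and let $e\notin sp(J')$. Then the answer to $low(e,J)$ depends only on $sp(J')$ and the keyed set $J''$. Indeed, these determine $sp(J)$. If $e\in sp(J)$, its support meets $J''$, and contains $b\in J''$ exactly when $e\notin sp(sp(J')\cup(J''-b))$.

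Finally we need two results of [GW]. A *clump* is a set $L$ that is independent in $N^k$ and has $|L|=k\rho(L)$.

- A clump satisfies $N^k/L=(N/L)^k$ [GW, Theorem 2.1].
- Cyclic scanning, applied to the free elements in turn, either enlarges $I$ or finds a clump $L\subseteq I$ spanning all free elements [GW, Lemma 2.2]. It makes $O(m)$ requests to list the previously unlisted elements of a support, and lists each element at most once. Giving key 0 to unlisted elements and key 1 to listed ones implements it in $O(m)$ operations.

## 2. Schedules and augmenting paths.

This section defines a *phase* of the algorithm, leaving its implementation to Section 4. Assume $k<m$, since otherwise each element can have its own set. Put

$$K=2k,\qquad q=\lceil\sqrt{m/k}\,\rceil,\qquad H=K(q+1)\le 6m.$$

Each element $x$ has a *height* $h(x)\in\{0,\dots,H\}$.

A *schedule* is a map $\sigma$ from $\{0,\dots,H-1\}$ to $\{1,\dots,k\}$. We call $v$ a *position of* the index $\sigma(v)$. Even positions are assigned cyclically, by $\sigma(2j)=1+(j\bmod k)$. Odd positions are assigned uniformly and independently at random. Thus any $K$ consecutive positions include an even position of every index.

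Given $I$, $h$ and $\sigma$, define $Z_0=S$ and

$$Y_t=Z_t\cup\{x: h(x)\ge t\},\qquad Z_{t+1}=Z_t\cap sp(I_{\sigma(t)}\cap Y_t).\tag{2}$$

Each $Z_t$ is a flat. The *distance* $d(x)$ is the largest $t\le H$ with $x\in Z_t$. So $Y_t$ consists of the elements with $\max\{h(x),d(x)\}\ge t$.

It would be too expensive for every set to follow the exact distances of its members, so we round them. Let $v$ be a position of $i$, and let $v^-$ be the preceding position of $i$, or 0 if there is none. Then $v$, and every number $v-2^j>v^-$ with $j\ge0$, is a *mark* of $i$. So is 0. Let $\lfloor t\rfloor_i$ be the largest mark of $i$ not exceeding $t$. Define

$$\kappa_i(x)=\max\{h(x),\lfloor d(x)\rfloor_i\},\qquad A_i(t)=sp\{x\in I_i:\kappa_i(x)\ge t\}.$$

We regard $I_i$ as a keyed set with keys $\kappa_i$. Marks have two properties.

**(M1)** If $\kappa_i(x)\ge t$ then $x\in Y_t$. The converse holds when $t$ is a mark of $i$.

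**(M2)** If $v$ is a position of $i$ and $1\le u\le v$, then $i$ has a mark in $[u,(u+v)/2]$.

The first is immediate. For the second we may take $v$ to be the first position of $i$ with $v\ge u$. If $v=u$ we are done. Otherwise use $v-2^j$, where $2^j$ is the largest power of two not exceeding $v-u$.

Consider an element $e$ with $d(e)=v<H$, and let $i=\sigma(v)$. By (2) and (M1), $e\notin A_i(v)$. If $e\notin sp(I_i)$, call $e$ *terminal*. Otherwise its *successor* is $b=low(e,I_i)$. Then $\kappa_i(b)<v$, so $b\notin Y_v$ and $d(b)<d(e)$.

Following successors from a free element $e_0$ with $d(e_0)<H$ therefore gives a *path* $e_0,\dots,e_s$ with $e_s$ terminal. To *augment*, we perform *steps* $j=0,\dots,s$ in order and then recompute the distances. Step $j$ has *position* $d(e_j)$. It inserts $e_j$ into $I_{\sigma(d(e_j))}$ and, if $j<s$, removes $e_{j+1}$ from that set.

**Lemma 2.1.** *Augmenting gives a partition of $I+e_0$ into $k$ independent sets. No distance decreases and no flat $A_i(t)$ shrinks. A step at position $v$ increases the rank of $A_{\sigma(v)}(v)$.*

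*Proof.* Keep distances and keys fixed during the steps. Suppose a step at position $v$ replaces $b$ by $e$ in $I_i$, where $b=low(e,I_i)$ in the current set. The set stays independent, and $\kappa_i(e)\ge v>\kappa_i(b)$.

For $t\le\kappa_i(b)$, the whole support of $e$ has key at least $t$. So neither $A_i(t)$ nor the set of members with key below $t$ changes. For $t>\kappa_i(b)$, the flat $A_i(t)$ loses no generator, and $A_i(v)$ gains $e$.

A later step into $I_i$ has a position $v'\le d(b)$. Since $v'$ is a mark of $i$, we have $v'\le\kappa_i(b)$. By Locality the present step does not affect the answer to $low$ for that later step. By induction every step is valid when it is performed. The terminal step only adds an element.

Now recompute (2), denoting the new sets by primes. If $Z'_t\supseteq Z_t$, then $Y'_t\supseteq Y_t$. So $sp(I'_{\sigma(t)}\cap Y'_t)$ contains the old flat $A_{\sigma(t)}(t)$, and $Z'_{t+1}\supseteq Z_{t+1}$. Thus distances and keys do not decrease, which can only enlarge the flats $A_i(t)$. ∎

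A phase has an integer parameter $f\ge1$. It sets all heights to 0 and then repeats the following *round*.

*Schedule Step.* Draw a new schedule.

*Augment Step.* While some free element has distance below $H$, augment along its path. Stop early if $f$ augmentations have been made.

*Height Step.* Replace each $h(x)$ by $\max\{h(x),d(x)\}$.

The phase ends after a round with fewer than $f$ augmentations. Every free element then has height $H$. Between rounds we write

$$S_t=\{x:h(x)\ge t\},\qquad B_i(t)=sp(I_i\cap S_t).$$

**Lemma 2.2.** *Throughout a phase:*

*(a) no flat $B_i(t)$ shrinks from one round to the next;*

*(b) $S_{t+K}\subseteq B_i(t)$ for all $i$ and all $t\ge0$;*

*(c) $\rho(S_t)\le 2m/\min\{t,K\}$ for all $t\ge1$.*

*Proof.* When a round starts, $B_i(t)\subseteq A_i(t)$. The latter flat does not shrink during the round. At the end it lies in $sp(I_i\cap Y_t)$, which is the new $B_i(t)$. This proves (a).

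Let $v<h(x)$ be an even position of $i$. When $x$ received its present height we had $d(x)=h(x)$, so (2) gave $x\in B_i(v)$. By (a) this is still true. Choosing $v$ in $[t,t+K)$ gives (b). The even positions below $t$ show that at least $\min\{t,K\}/2$ of the disjoint sets $I_i$ span $S_t$. This gives (c). ∎

## 3. The deficit after a phase.

This section shows that a phase leaves deficit $\tilde O(fq)$ with high probability. We first study one round. Fix $I$ and $h$ at its start, and fix a level $u$ with $K\le u<H$.

Call a step *high* if its position is at least $u$, and *low* otherwise. On each path the high steps come first. The *entry* of a path is its last high step, specified by the inserted element, the index, and the removed element if any. If the path has no high step, its entry is its first element.

The *record* of the round is its sequence of entries. There are at most $m+mk(m+1)<m^4$ possible entries, and hence at most $m^{4f}$ possible records.

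**Lemma 3.1.** *The values $\sigma(0),\dots,\sigma(u-1)$ and the record determine all low steps of the round, and the final set $Y_u$.*

*Proof.* Let $u_i$ be the last position of $i$ below $u$. It exists because $u\ge K$. The given values of $\sigma$ determine $u_i$ and all marks of $i$ up to $u_i$. Define the *view* to consist of

- the numbers $\min\{d(x),u\}$ for $x\in S$;
- for each $i$, the flat $sp(I_i\cap Y_{u_i})$ and the set $I_i-Y_{u_i}$.

The view determines $Y_0,\dots,Y_u$ and the keys of $I_i-Y_{u_i}$. It also determines $sp(I_i\cap Y)$ and $I_i-Y$ for every $Y\supseteq Y_{u_i}$. By (2), the given values of $\sigma$ determine the initial view. We follow the view through one augmentation.

A high step into $I_i$ inserts an element $e\in Y_{u_i}$. Suppose it removes an element $b\in Y_{u_i}$. By (M1) and the choice of $b$, the whole support of $e$ lies in $Y_{u_i}$, so the view is unchanged. This case includes every high step but the last, since those have $d(b)\ge u$. In the remaining case $e$ is added to the flat, and the removed element, if any, leaves $I_i-Y_{u_i}$. The entry specifies this change. It also names the element inserted by the first low step, if there is one.

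A low step inserts an element $e$ of known distance $v<u$ into $I_i$, where $i=\sigma(v)$. Here $v\le u_i$, so $e\notin sp(I_i\cap Y_{u_i})$. By Locality the view tells whether $e$ is terminal and, if not, gives its successor $b$. Since $b\notin Y_{u_i}$, the next view is determined.

Finally, the new flats $Z'_1,\dots,Z'_u$ can be computed in order from (2). For $t<u$ and $i=\sigma(t)$ we need $sp(I_i\cap Y'_t)$. The view supplies it, because Lemma 2.1 gives $Y'_t\supseteq Y_t\supseteq Y_{u_i}$. The same inclusion, with $t=u_i$, gives the rest of the new view. ∎

Let $J_i$ be the set obtained from the initial $I_i$ by performing only the insertions and removals of the low steps. Say that a high step into $I_i$ *spoils* $i$ if its element is terminal, or if the support of its element is not contained in the current $Y_u$.

**Lemma 3.2.** *At most $a=f\lceil\log_2H+2\rceil$ indices are spoiled in the round. Every other index ends with $sp(I_i\cap Y_u)=sp(J_i\cap Y_u)$.*

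*Proof.* Suppose a nonterminal step at position $v$ spoils $i$ and removes $b$. Some element of the support lies outside $Y_u$, so $\kappa_i(b)<u$. Hence $i$ has no mark in $[u,d(b)]$, and (M2) gives $d(b)-u<(v-u)/2$. So along a path the nonnegative integer $v-u$ is more than halved from one spoiling step to the next. A path therefore has at most $\log_2H+2$ such steps.

For an unspoiled index we claim that, at all times,

$$sp(I_i\cap Y_u)=sp(J_i\cap Y_u),\qquad I_i-Y_u=J_i-Y_u.$$

A high step exchanges two elements of a circuit inside $Y_u$, and changes none of these sets. A low step adds the same element to $I_i$ and $J_i$, and any element it removes lies outside $Y_u$. When $Y_u$ grows, the two intersections gain the same elements. ∎

We can now use the random positions above $u$ as a sample of the indices.

**Lemma 3.3.** *There is a number $\beta=O(f\log^2m)$ such that, with probability at least $1-m^{-4}$, the following holds at the end of the Augment Step. For all $x\in S$ and all $u$ with $K\le u<d(x)$,*

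$$\big|\{i: x\notin sp(I_i\cap Y_u)\}\big|\le\frac{\beta k}{d(x)-u}.\tag{3}$$

*Proof.* Fix $x$ and integers $u,t$ with $K\le u<t\le H$. Condition on $\sigma(0),\dots,\sigma(u-1)$. Let $D$ be the set of unspoiled indices that end with $x\notin sp(J_i\cap Y_u)$.

By Lemma 3.1, the record and the set of spoiled indices determine $D$. So $D$ belongs to a family of at most $m^{4f}(k+1)^a$ sets, and this family is fixed by the conditioning.

Suppose $d(x)=t$. For every position $v\in[u,t)$, (2) gives

$$x\in sp(I_{\sigma(v)}\cap Y_v)\subseteq sp(I_{\sigma(v)}\cap Y_u).$$

Lemma 3.2 then gives $\sigma(v)\notin D$. At least $\lfloor(t-u)/2\rfloor$ of these positions are odd. They all avoid a fixed set $D'$ with probability at most $\exp(-|D'|\lfloor(t-u)/2\rfloor/k)$.

Put $\Lambda=\ln\big(H^2m^{4f+5}(k+1)^a\big)=O(f\log^2m)$. Take a union bound over the family and over $x,u,t$. With probability at least $1-m^{-4}$, whenever $d(x)=t$ we have $|D|\lfloor(t-u)/2\rfloor\le\Lambda k$. This implies $|D|\le3\Lambda k/(t-u)$ when $t-u\ge2$. The same inequality is trivial when $t-u=1$.

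The left side of (3) is at most $|D|+a$. It is zero if $t-u\ge K$, since then every index has a position in $[u,t)$. If $t-u<K$ then $a\le2ak/(t-u)$. So $\beta=3\Lambda+2a$ suffices. ∎

**Theorem 3.1.** *There is a number $Q=O(q\log^3m)$, with $Q\ge1$ and independent of $f$, such that a phase in which every round satisfies (3) ends with $\Delta\le fQ$.*

*Proof.* Consider the end of the phase. Apply (3) to the round in which $x$ received its final height, and then apply Lemma 2.2(a). For $K\le u<h(x)$, at most $\beta k/(h(x)-u)$ indices have $x\notin B_i(u)$.

Choose a base $X$ of $S_K$ greedily by decreasing height. Then $X\cap S_u$ spans $S_u$ for each $u\ge K$, and $|X|\le m/k$ by Lemma 2.2(c).

Let $K\le u\le H$. The set $S_u$ contains all free elements. It is spanned by $I_i\cap S_u$ together with the elements of $X\cap S_u$ outside $B_i(u)$. So (1) gives

$$\Delta\le\sum_{x\in X\cap S_u}\big|\{i:x\notin B_i(u)\}\big|.$$

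Sum over $u$. An element $x$ contributes at most $k$ for $u=h(x)$, and at most $\beta k(1+\ln H)$ for all smaller $u$ together. Therefore

$$(H-K)\Delta\le m\big(1+\beta(1+\ln H)\big).$$

The theorem follows because $m/(H-K)=m/(2kq)\le q$. ∎

## 4. Matroid partitioning algorithms.

This section implements a phase and proves the Main Theorem. It then treats the weighted problem.

We cannot afford to evaluate (2) after every augmentation. Instead a round maintains two kinds of lower bounds.

- There is a keyed base $X$ of $N$ in which each member $x$ has key at most $d(x)$. For any element $e$, let $\hat d(e)$ be the key of $low(e,X)$. Since each $Z_t$ is a flat, $\hat d(e)\le d(e)$.
- Each $b\in I_i$ has a *stored key* between $h(b)$ and $\kappa_i(b)$. Calls to $low(\cdot,I_i)$ in this section use the stored keys.

At the start of a round the stored keys are the heights, and $X$ is a maximum weight base for the keys $\max\{h(x)-K,0\}$. These keys are valid because Lemma 2.2(b) and (2) give $d(x)\ge h(x)-K$. The setup takes $O(m)$ operations.

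The routine $trace(e_0)$ keeps a stack, initially holding $e_0$. It repeatedly executes the Test Step, followed by the first of the other three steps that applies.

*Test Step.* Let $e$ be the top element and $v=\hat d(e)$. Stop if $v=H$. Otherwise let $i=\sigma(v)$ and call $low(e,I_i)$. Stop if the answer is "independent". Otherwise let $b$ be the answer.*Raise Step.* If the stored key of $b$ is at least $v$, replace $low(e,X)$ by $e$ in $X$, with key $v+1$. Pop $e$ unless $e=e_0$.

*Refresh Step.* If the stored key of $b$ is less than $\lfloor\hat d(b)\rfloor_i$, increase it to that value.

*Advance Step.* Push $b$.

**Lemma 4.1.** *The routine preserves the lower bounds. When it stops, $\hat d=d$ on the stack. Moreover either $d(e_0)=H$, or the stack is the sequence of successors from $e_0$ to a terminal element.*

*Proof.* In a Raise Step we have $e\in Z_v$ and $e\in A_i(v)$, so $d(e)\ge v+1$. The exchange in $X$ changes $\hat d$ only for elements whose value was $v$. A Refresh Step is valid because $\hat d\le d$.

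In an Advance Step $\lfloor\hat d(b)\rfloor_i<v$, so $\hat d(b)<v$. Thus $\hat d$ decreases strictly toward the top of the stack, and a Raise Step does not change it for the elements beneath $e$. Only $e_0$ can have $\hat d=H$.

Suppose the routine stops on the answer "independent". Then the top element has $d\le\hat d$ by (2), so equality holds and it is terminal.

Now let $b$ lie directly above $e$, and assume $\hat d(b)=d(b)$. Put $v=\hat d(e)$ and $i=\sigma(v)$. When $b$ was pushed, its stored key equalled $\kappa_i(b)$, and all other stored keys were lower bounds. So $b$ is also the answer to $low(e,I_i)$ under the true keys, including the rule for ties. As $\kappa_i(b)<v$, we get $e\notin A_i(v)$. Hence $d(e)=v$ and $b$ is the successor of $e$. Induction down the stack completes the proof. ∎

The Augment Step calls $trace$ on the free elements in turn and augments along each path found. An inserted element $e$ receives the stored key $\max\{h(e),v\}$, where $v$ is the position of its step. By Lemma 2.1 all lower bounds remain valid, and an element found to have distance $H$ need not be tried again in the round.

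The Height Step needs all exact distances, so it calls $trace$ on every element. After each of these calls, the elements on the stack are flagged as exact. Later calls in this Height Step also stop when the top element is flagged. The induction of Lemma 4.1 shows that the flags are correct.

Divide the levels into blocks $[jK,(j+1)K)$. Let $\mu$ be the greatest number of marks that one index has in one block, over all rounds of a phase.

**Lemma 4.2.** *A phase with $R$ rounds uses $O(\mu m(q+R\log m))$ operations. Its remaining work is within a logarithmic factor of this bound.*

*Proof.* Let $W=\sum_{t\ge1}\rho(S_t)$, which is the maximum total height of a base of $N$. Lemma 2.2(c) gives

$$\sum_{t=1}^K\rho(S_t)=O(m\log m),\qquad W=O(m\log m+mq).\tag{4}$$

Consider a round that changes $h$ to $h'$ and $W$ to $W'$.

Each Raise Step adds 1 to the total key of $X$. This total starts at $\sum_{t>K}\rho(S_t)$ and never exceeds $W'$. By (4) there are at most $W'-W+O(m\log m)$ Raise Steps.

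Each step of a path increases $\sum_{v<H}\rho(A_{\sigma(v)}(v))$, by Lemma 2.1. This sum starts at no less than $\sum_{t\ge K}\rho(S_t)$, by Lemma 2.2(b). It never decreases and never exceeds $r+W'$. So the number of path steps obeys the same bound.

A pushed element is either popped by a Raise Step or remains on a final stack. The final stacks of the Augment Step have total size at most $m$ plus the number of path steps. Those of the Height Step have total size at most $2m$, as each contains at most one previously flagged element.

Summing over the rounds, everything except the Refresh Steps uses $O(mq+Rm\log m)$ operations.

A Refresh Step moves a stored key to a higher mark of the set that contains the element. Divide the history of an element $x$ in a round into *stays*, separated by the path steps that move it. Its stored key never decreases, even from one stay to the next, and remains in $[h(x),h'(x)]$. A stay in which the key grows by $\lambda$ has at most $\mu(\lambda/K+2)$ Refresh Steps.

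Over the phase the values $\lambda/K$ sum to at most $mH/K=m(q+1)$. The number of stays is at most $Rm$ plus the number of path steps. This gives the stated number of operations.

Schedules have length $O(m)$, and $\lfloor t\rfloor_i$ can be found by binary search among the positions of $i$. This accounts for the remaining work. ∎

The last ingredient reduces the number of elements. Greedy sparsification of this kind is known (see [Q]); we include a proof.

**Lemma 4.3.** *With $O(m\log m)$ operations one can find a set $T\subseteq S$ of size $O(p\log m)$ that has rank $p$ in $N^k$.*

*Proof.* Keep independent sets $T_1,\dots,T_g$, where $g=k\lceil\ln m\rceil+2$. Insert each element into the first set that does not span it, and discard it if there is none. The spans remain nested, $sp(T_1)\supseteq\dots\supseteq sp(T_g)$, so binary search finds the set. Let $T$ be the union. Any $k$ of the sets have at most $p$ elements in total, which gives the size bound.

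Choose $Y\subseteq T$ minimizing $|T-Y|+k\rho(Y)$. Put

$$c_j=\rho(Y\cup T_j)-\rho(Y),\qquad s_j=c_j+\dots+c_g.$$

Adding $T_j,\dots,T_g$ to $Y$ increases its rank by $c_j$ and its size by at least $s_j$. Minimality gives $s_j\le kc_j$, so $s_{j+1}\le(1-1/k)s_j$. Since $s_1\le m$, we get $s_g=0$.

Thus $Y$ spans $T_g$, and hence spans every discarded element. So $p\le|T-Y|+k\rho(Y)$, which is the rank of $T$ in $N^k$. ∎

Here is the complete algorithm.

*Sparsify Step.* Restrict $N$ to the set $T$ of Lemma 4.3. If $|T|\le k$, put each element in its own set and stop.

*Phase Step.* Starting from $I=\emptyset$, run phases with $f=2^{\lceil\log_2|T|\rceil},\dots,4,2,1$.

*Finish Step.* Enlarge $I$ by cyclic scanning until it is a base.

**Theorem 4.1.** *The algorithm always returns a partitioned base of $N^k$. Its expected number of operations, and its expected remaining work, are $\tilde O(m+p^{3/2}/\sqrt k)$.*

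*Proof.* Correctness follows from Lemmas 2.1 and 4.3 and the correctness of cyclic scanning. To analyze the last two steps, write $m$ for $|T|$.

An index has one even position in each block. Its number of odd positions there is binomial with mean 1. By Chernoff's bound, with probability at least $1-m^{-4}$ a schedule gives every index $O(\log m)$ positions in every block. The nonzero marks of an index in a block come from its positions in that block and its next position after the block. Each position supplies $O(\log m)$ marks. If all schedules are of this kind, $\mu=O(\log^2m)$.

Every round except the last of a phase enlarges $I$, so there are $O(m)$ rounds in all. Hence, with probability $1-O(m^{-3})$, we have $\mu=O(\log^2m)$ and every round satisfies (3). Assume this event.

By Theorem 3.1, the phase with parameter $f$ starts with $\Delta\le2fQ$. For the first phase this is trivial. So each phase has at most $2Q+1$ rounds, and costs $\tilde O(mq)$ by Lemma 4.2. The Finish Step starts with $\Delta\le Q$ and costs $O(mQ)$ operations.

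Outside this event we still have $\mu\le K$, so the cost is $\tilde O(m^3)$. That case is negligible in expectation.

The last two steps therefore have expected cost $\tilde O(|T|^{3/2}/\sqrt k)$. Lemma 4.3 completes the proof. ∎

The Main Theorem follows from the two implementations of an operation given in Section 1. For a graph, $p\le\min\{m,kn\}\le kn'$. Each forest stores only the vertices it touches, and marks are computed when needed. This gives the last line of Table I.

**Theorem 4.2.** *The $k$-forest problem can be solved by augmenting paths in $\tilde O(m+k(n')^{3/2})$ expected time and $O(m)$ space.* ∎

For weights we split the sorted list of elements, as Spencer and Mayr [SM] do for vertex-weighted matching. A clump separates the two subproblems.

**Theorem 4.3.** *For arbitrary real element weights, a maximum weight partitioned base of $N^k$ can be found within the bounds of the Main Theorem.*

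*Proof.* Sort the elements by decreasing weight. We compute the base chosen by the greedy algorithm. A subproblem $(N',C,U)$ consists of a minor $N'$ of $N$ on the disjoint union $C\cup U$, with $C$ independent in $(N')^k$. It asks which elements of $U$ the greedy algorithm adds to $C$. We start with $(N,\emptyset,S)$.

If $|U|\le1$, one application of Theorem 4.1 suffices. Otherwise split $U$ into a first half $U_1$ and a second half $U_2$, and let $P=C\cup U_1$. Find a base $I$ of $P$ in $(N')^k$. By cyclic scanning, find a clump $L\subseteq I$ spanning $P-I$. Let $F$ be the span of $L$ in $N'$.

We have $I=L\cup(P-F)$, and no independent set of $(N')^k$ has more than $|L|$ elements in $F$. So every base of $P$ contains $P-F$. The greedy algorithm therefore accepts $U_1-F$, and its decisions on $U_1\cap F$ are those of the subproblem

$$\big(N'|(P\cap F),\ C\cap F,\ U_1\cap F\big).$$

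Its decisions on $U_2$ depend only on the span of $P$ in $(N')^k$, so we may suppose that it holds $I$ on reaching $U_2$. It rejects $U_2\cap F$. Since $(N')^k/L=(N'/L)^k$, its remaining decisions are those of

$$\big(N'/F,\ P-F,\ U_2-F\big).$$

The two ground sets are disjoint, and the ranks of their $k$-fold sums add up to the rank of $(N')^k$. So each of the $O(\log m)$ levels of recursion has expected cost $\tilde O(m+p^{3/2}/\sqrt k)$.

A query to a minor is one query to $N$, once we have a base of the contracted set. For graphs the minors are built explicitly. A final application of Theorem 4.1 partitions the chosen base. ∎

## 5. Covering and packing.

The covering number of a loopless matroid is the least $k$ for which $N^k$ has rank $m$. Its packing number is the greatest $k$ for which $N^k$ has rank $kr$. In each case a partitioned base of $N^k$ supplies the required sets.

Both numbers are found by binary search over $1\le k\le m$. Since $p\le m$ and $p/k\le r$, every probe has $p^{3/2}/\sqrt k\le m\sqrt r$. The Main Theorem gives the following.

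**Theorem 5.1.** *In a loopless matroid with $m$ elements and rank $r\ge1$, a partition into the fewest independent sets, and a largest family of disjoint bases, can each be found with $\tilde O(m\sqrt r)$ expected independence queries.* ∎

## References.

[AK] P. Arkhipov and V. Kolmogorov, Faster algorithms for packing forests in graphs and related problems, arXiv:2409.20314.

[BBST] A. Bernstein, J. Blikstad, T. Saranurak and T.-W. Tu, Maximum flow by augmenting paths in $n^{2+o(1)}$ time, FOCS 2024.

[BMNT] J. Blikstad, S. Mukhopadhyay, D. Nanongkai and T.-W. Tu, Fast algorithms via dynamic-oracle matroids, STOC 2023.

[BPW] A. Bernstein, M. Probst Gutenberg and C. Wulff-Nilsen, Near-optimal decremental SSSP in dense weighted digraphs, FOCS 2020.

[C] W. H. Cunningham, Improved bounds for matroid partition and intersection algorithms, SIAM J. Comput. 15, 1986.

[DFH+] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, Generalization in adaptive data analysis and holdout reuse, NIPS 2015.

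[E] J. Edmonds, Minimum partition of a matroid into independent subsets, J. Res. Nat. Bur. Standards 69B, 1965.

[F] Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496.

[FM] A. Frank and Z. Miklós, Simple push-relabel algorithms for matroids and submodular flows, Japan J. Indust. Appl. Math. 29, 2012.

[FSWZ] H. Fleischmann, T. Saranurak, B. Wang and Z. Zhou, Exact (min-cost) arborescence packing and tree packing in almost-linear time, arXiv:2612.22926.

[GHJ+] I. Gholami, M. T. Hajiaghayi, M. JafariRaviz, A. Kaviani, S. Mohammadkhani and A. Shahrezaei, Constructive arboricity in almost-linear time, arXiv:2612.22561.

[GR] A. V. Goldberg and S. Rao, Beyond the flow decomposition barrier, J. ACM 45, 1998.

[GW] H. N. Gabow and H. H. Westermann, Forests, frames, and games: algorithms for matroid sums and applications, STOC 1988; Algorithmica 7, 1992.

[Q] K. Quanrud, Faster exact and approximation algorithms for packing and covering matroids via push-relabel, SODA 2024; arXiv:2303.01478.

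[RT] J. Roskind and R. E. Tarjan, A note on finding minimum-cost edge-disjoint spanning trees, Math. Oper. Res. 10, 1985.

[S] A. Schrijver, *Combinatorial Optimization*, Springer, 2003.

[SM] T. H. Spencer and E. W. Mayr, Node weighted matching, ICALP 1984.

[ST] D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci. 26, 1983.

[T] T. Terao, Faster matroid partition algorithms, ICALP 2023.
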